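# Best Subset Selection for Totally Positive Models, with an Application to Decreasing Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best subset selection when the design matrix is totally positive, as it is in the inverse polynomial loss model of decreasing bandits. Such designs can be arbitrarily ill-conditioned, and the standard guarantees for the LASSO and greedy selection then become vacuous. We propose two polynomial-time algorithms whose guarantees involve no condition number. For least squares, a randomized algorithm selects $O(s^5\log 2s)$ columns that fit an arbitrary response **at least as well as the best $s$ columns**. There is no approximation factor or additive error, and the number of columns depends on $s$ alone. For any separable convex objective, a deterministic algorithm selects $O(s\log^2 d\,\log(1/\epsilon))$ of the $d$ columns and achieves a $1-\epsilon$ fraction of the improvement of the best $s$ columns. It needs positivity of minors only up to this order, whereas positivity up to order $s/2$ leaves the problem as hard as for general designs. As an application, we obtain an efficient best arm identification algorithm whose model complexity is independent of the number and spacing of the exponents.

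## 1 INTRODUCTION

Choosing among learning algorithms on a limited budget is a bandit problem in which each arm improves as it is pulled. The learner must compare the arms at a horizon $\widetilde T$ that most of them never reach, so it needs a model with which to extrapolate. Takemori, Umeda and Gopalan (2024) take the expected loss of arm $i$ after $\tau$ pulls to be

$$\overline y_{i,\tau}=x(\tau)^\top\theta(i),\qquad x(\tau)=(\tau^{-\rho_1},\dots,\tau^{-\rho_d})^\top. \tag{1}$$

For $K$ arms and budget $T$, they bound the error probability by $\exp(-\Omega(T/(\gamma H_2\log K)))$. Here $H_2$ is the usual problem complexity and $\gamma$ is a *model complexity*.

Since decay rates are rarely known, one would like to list many exponents and let the data select a few. The difficulty is that nearby exponents give nearly collinear features. Takemori et al. address this with the LASSO, but their $\gamma$ then depends on a compatibility constant. This constant tends to zero as an active exponent approaches another exponent, and they can compute only upper bounds on it.

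The same obstacle arises throughout sparse estimation. Exhaustive search over supports of size $s$ needs no condition on the design, but it takes time of order $d^s$. Efficient methods pay for ill-conditioning, and for general designs there is strong evidence that they must (Section 2).

Model (1) has a property that condition numbers do not detect. When the exponents are listed in decreasing order, every minor of the design is positive. We show that this property can replace good conditioning.

**Contributions.**

- For every totally positive design and every separable convex objective, $O(s\log^2d\,\log(1/\epsilon))$ efficiently selected columns come within a fraction $\epsilon$ of the best $s$ columns (Theorem 4.3). This covers logistic, Poisson and quantile regression. It also gives nearly optimal sample complexity for Gaussian covariates with an unknown totally nonnegative covariance (Corollary 4.4).
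- For least squares, $O(s^5\log 2s)$ efficiently selected columns match or beat the best $s$ columns, for every response vector (Theorem 5.1).
- Because this number does not grow with the budget, we obtain a tuning-free bandit algorithm with no compatibility constant in its error bound (Theorem 5.4).
- Some extra columns are necessary, and the order of positivity in Theorem 4.3 is optimal up to logarithmic factors under a standard complexity hypothesis (Section 6).

Proofs are collected in Appendix A.

## 2 RELATED WORK

Best arm identification with improving arms was studied by Cella et al. (2021) for one known exponent, and by Mussi et al. (2024) under shape constraints. Our bandit algorithm follows Takemori et al. (2024) in running Sequential Halving (Karnin et al., 2013) on extrapolated losses. Only the estimator is new.

Best subset selection is NP-hard (Natarajan, 1995). Forward selection reaches accuracy $\epsilon$ with $O(s\kappa\log(1/\epsilon))$ columns, where $\kappa$ is a restricted condition number (Shalev-Shwartz et al., 2010). Axiotis and Sviridenko (2021) reduced this to $O(s\kappa)$. Lin et al. (2026) showed, under a small-set expansion hypothesis, that no smaller power of $\kappa$ is possible. Foster et al. (2015) ruled out an inflation of the support by $2^{\log^{1-\delta}d}$, unless NP has randomized quasi-polynomial algorithms. Zhang et al. (2014) proved a statistical counterpart for $s$-sparse estimators. On our designs $\kappa$ is unbounded, yet it appears in none of our bounds.

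Published tractable classes include banded and tree-structured covariances (Das and Kempe, 2008), Gaussian designs of low treewidth (Kelner et al., 2021), and known covariances with few outlying eigenvalues (Kelner et al., 2023). A totally positive design need have none of these properties. Schiebinger et al. (2018) use determinantal conditions for super-resolution without separation, for nonnegative coefficients and noiseless data. Prony-type methods allow signed coefficients but use the algebraic structure of the dictionary (Stampfer and Plonka, 2020). We allow signed coefficients and an arbitrary response.

Several ingredients of our proofs are classical. Conformal decompositions are due to Rockafellar (1969), and their use with separable convex objectives is familiar from Graver basis methods (Hemmecke et al., 2011). Our exchange step is modeled on knot insertion (Boehm, 1980), and our recursion on the recursive greedy method of Chekuri and Pál (2005). Lemma A.3 adapts the usual proof of Descartes' rule of signs. We also use leverage score sampling (Drineas et al., 2006), a smoothed singular value estimate in the style of Sankar et al. (2006), and the comparison principle of Smith (1978).

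## 3 PRELIMINARIES

### 3.1 Problem Setting

Let $X\in\mathbb R^{n\times d}$ and $1\le s\le d$. Write $V(R)$ for the span of the columns indexed by $R\subseteq[d]$. An *objective* is a function $F(v)=\sum_iF_i(v_i)$, where each $F_i:\mathbb R\to\mathbb R$ is convex and bounded below. Put

$$E(R)=\inf_{v\in V(R)}F(v),\qquad E_s=\min_{|S|\le s}E(S),\qquad f(A\mid R)=E(R)-E(R\cup A).$$

We call $f(A\mid R)\ge0$ the *gain* of $A$. The goal is a small set $R$ with $E(R)$ close to or below $E_s$.

In the bandit problem, the $\tau$-th pull of arm $i\in[K]$ returns $x(\tau)^\top\theta(i)$ plus independent $\sigma$-subgaussian noise. The features $x(\tau)\in\mathbb R^d$ are known. Each $\theta(i)$ has at most $s$ nonzero entries, whose positions, signs and sizes are arbitrary. After $T$ pulls, the learner outputs a guess $\widehat i$ for the unique minimizer $i^*$ of $\overline y_{i,\widetilde T}$.

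### 3.2 Assumptions

A matrix is $\mathrm{TP}_r$ if all its minors of order at most $r$ are positive. It is *totally positive* (TP) if all its minors are positive, and *totally nonnegative* if all are nonnegative.

In the bandit problem we assume that the matrix $X_\tau$ with rows $x(1)^\top,\dots,x(\tau)^\top$ is TP for every $\tau$. With suitably ordered distinct parameters, this holds for each of the families

$$\tau^{-\rho_j},\qquad e^{-\tau/c_j},\qquad(\tau+c_j)^{-\rho},\qquad(1+e^{\tau-c_j})^{-1},\qquad e^{-(\tau-c_j)^2},$$

where $c_j,\rho>0$ (Karlin, 1968).

Running times in Sections 4 and 5 count exact real operations. Randomized algorithms may draw uniform random numbers.

### 3.3 Problem Complexity

Sort the arms by their expected loss at $\widetilde T$, and let $\Delta_i$ be the gap between the $i$-th arm and the first. As usual, $H_2=\max_{i\ge2}i\Delta_i^{-2}$.

### 3.4 Notation

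We write $P_R$ for the orthogonal projection onto $V(R)$, and $\|\cdot\|$ for the Euclidean or operator norm. Submatrices $X[Z,R]$ and column submatrices $X_R$ keep their indices in increasing order. A *run* of an ordered set is a set of consecutive elements of it. We put $h=\lceil\log_2(d+1)\rceil$. The letters $C,C_1,C_2,\dots$ denote absolute constants.

## 4 GENERAL CONVEX OBJECTIVE

### 4.1 Splitting Inequalities

Ill-conditioning means that large terms can cancel. For a TP design, a sparse combination can be rewritten as a sum with no cancellation at all. Call $u=\sum_r u_r$ a *conformal* sum if, in every coordinate, each nonzero term has the same sign as $u$.

**Lemma 4.1.** *Let $\emptyset\ne S\subseteq\Omega\subseteq[d]\setminus R$, and let $X$ be $\mathrm{TP}_{|R|+|S|}$. Every $u\in V(R\cup S)$ is a conformal sum of vectors $u_W\in V(R\cup W)$, where $W$ ranges over the runs of $\Omega$ of size $|S|$.*

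A *pair step* at $R$ cuts $[d]\setminus R$ into consecutive blocks of $s$ columns, the last possibly shorter. It then selects the union of at most two blocks with the largest gain.

**Proposition 4.2.** *Let $S$ be disjoint from $R$, let $|S|\le s$, and let $X$ be $\mathrm{TP}_{|R|+|S|}$.*

*(i) The pair step at $R$ has gain at least $f(S\mid R)/s$.*

*(ii) Let $B$ be a nonempty run of $[d]\setminus R$ with $|B|\ge|S|$. Let $S_-$ and $S_+$ be the parts of $S$ to the left and right of $B$. Then*

$$f(S\mid R)\le f(B\cup S_-\mid R)+f(B\cup S_+\mid R). \tag{2}$$

Thus any $|S|$ consecutive columns separate the problem into a left part and a right part.

### 4.2 Proposed Method and Upper Bounds

Algorithm 1 applies (2) recursively, trying separators of every dyadic size. Put $w=16h(h+1)s$.

**Algorithm 1** (Recursive selection). Start with $R=\emptyset$ and total charge zero. While the total charge is below $w\log(1/\epsilon)$, do the following.

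1. Let $A_0$ be the set chosen by the pair step, and let $g_0$ be its gain. Stop if $g_0=0$.
2. For each $\Gamma\in\{g_0,2g_0,4g_0,\dots\}$ with $\Gamma\le2sg_0$, compute $A_\Gamma=\mathrm{Select}(R,[d]\setminus R,h,2s)$. Throughout this computation, use $\lambda=\Gamma/(8hs)$ and the gains $\tilde f$ of the truncated function $\max\{E(\cdot),E(R)-\Gamma\}$.
3. Among $A_0$ and the sets $A_\Gamma$, choose $A$ maximizing $f(A\mid R)/(|A|+2hs)$. Add $A$ to $R$ and charge $|A|+2hs$.

The procedure $\mathrm{Select}(R',J,j,b)$ returns $\emptyset$ if $J=\emptyset$. Otherwise it forms one candidate for each power of two $b'\le b$.

- Let $B$ be the middle $\min\{b',|J|\}$ elements of $J$. Let $J_-$ and $J_+$ be the parts of $J$ on either side.
- Compute $A_-=\mathrm{Select}(R'\cup B,J_-,j-1,b')$.
- Compute $A_+=\mathrm{Select}(R'\cup B\cup A_-,J_+,j-1,b')$.
- The candidate is $B\cup A_-\cup A_+$.

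Among these candidates and $\emptyset$, it returns a set $A$ maximizing $(j+1)\tilde f(A\mid R')-\lambda|A|$.

**Theorem 4.3.** *Let $\epsilon\in(0,1)$ and $m=\lceil16h(h+1)s\log(e/\epsilon)\rceil$. Suppose that $X$ is $\mathrm{TP}_m$. For every objective, Algorithm 1 returns a set $R$ with $|R|\le m$ and*

$$E(R)-E_s\le\epsilon\,\big(E(\emptyset)-E_s\big).$$

*It evaluates $E$ at most $O(sd^2h^2\log(e/\epsilon))$ times, always on sets of size at most $m$.*

Each evaluation is an ordinary convex fit. The theorem needs no smoothness, strong convexity or bound on the coefficients. It also extends to random designs that are not themselves TP.

**Corollary 4.4.** *Let $\Sigma$ be positive definite and totally nonnegative, and let $X$ have independent $N(0,\Sigma)$ rows. Let $y=X\theta+\xi$, where $\theta$ is $s$-sparse and $\theta^\top\Sigma\theta\le1$. Assume that $\xi$ is independent of $X$ and has independent $\sigma$-subgaussian entries. Run Algorithm 1 for least squares with $\epsilon=\min\{1/2,\sigma^2/n\}$, and let $\widehat\theta$ be the resulting fit. Put $\nu=(m+s)\log(5d)+\log(2/\delta)$. If $n\ge Ch^2\nu$, then with probability at least $1-\delta$,*

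$$(\widehat\theta-\theta)^\top\Sigma(\widehat\theta-\theta)\le C\sigma^2\nu/n.$$

The algorithm does not know $\Sigma$. Examples include Brownian, Ornstein–Uhlenbeck and squared-exponential covariances at arbitrary increasing positive times.

## 5 LEAST SQUARES AND THE SPARSE LOSS MODEL

In Theorem 4.3 the support grows with the required accuracy. This is costly for extrapolation, because every additional feature can amplify the noise at $\widetilde T$. We now remove this dependence for $F(v)=\|y-v\|^2$.

### 5.1 Estimator

**Theorem 5.1.** *There is an integer $m_s=O(s^5\log2s)$, depending only on $s$, with the following property. Given a TP matrix $X$, any $y\in\mathbb R^n$ and $\delta\in(0,1)$, a randomized algorithm uses $\mathrm{poly}(n,d)\log(2/\delta)$ operations and returns an $m_s$-sparse vector $\widehat\theta$. With probability at least $1-\delta$,*

$$\|y-X\widehat\theta\|\le\min_{\|\theta\|_0\le s}\|y-X\theta\|.$$

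The proof rests on a dichotomy. Either repeated pair steps already reach $E_s$, or they approximate the optimal sparse fit to very high relative accuracy. In the second case, we use the approximation to locate a column of the optimal support by bisection.

Put $L=16s^2$, and let $D$ be a set of at most $8Ls$ *committed* columns. Cut $[d]\setminus D$ into at least two consecutive *bins*, each of between $2L$ and $4L$ columns. Mark at most $8s$ bins, including the first and the last. Let $U$ be the union of $D$ and the marked bins.

A *zone* is the union of two successive marked bins and all bins between them. The union of the last bin and the first bin also counts as a zone.

**Proposition 5.2** (Locating test)**.** *Let $X$ be TP. There is a randomized polynomial-time test that takes $\tilde y\notin V(U)$ and outputs a zone, with the following guarantee. Suppose that $|S|\le s$ and that some $v\in V(S)$ satisfies*

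$$\|\tilde y-v\|\le(2s)^{-C_1s^3}\operatorname{dist}(\tilde y,V(U)). \tag{3}$$

*Then the output meets $S$ with probability at least $1-1/(32s)$.*

**Algorithm 2** (Selection by bisection). Start with $D=\emptyset$ and run $s$ phases. At the start of a phase, return $[d]$ if fewer than $4L$ columns lie outside $D$. Otherwise form bins, start an empty list of zones, and repeat the following round.

1. Mark the first and last bins, together with the two end bins and a middle bin of every listed zone. All other bins are unmarked.
2. Starting from $U$, make $\lceil C_2s^4\log2s\rceil$ pair steps, reaching a set $R$. Put $\tilde y=P_Ry$. Make one more pair step and record the resulting set.
3. Run the locating test $\lceil C_3s\log(2sd)\rceil$ times on $\tilde y$, and take the most frequent zone.
4. If this zone has only two bins, add it to $D$, record $D$, and end the phase. Otherwise add it to the list, deleting the listed zone that contains it, if there is one.

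Stop early if $\tilde y\in V(U)$ or if the list has more than $2s$ members. Return the recorded set with the smallest value of $E$.

### 5.2 The Model Complexity

For $q\ge1$, define

$$\gamma_q(\tau)=\sup\big\{\tau\,(x(\widetilde T)^\top\theta)^2:\ \|\theta\|_0\le q,\ \|X_\tau\theta\|\le1\big\}.$$

This quantity compares the values of a curve at different times. It does not involve the size of the coefficients, so it stays bounded when exponents collide.

**Proposition 5.3.** *For model (1), with any number of distinct exponents $\rho_j\ge0$, and for $2q\le\tau\le\widetilde T$,*

$$\gamma_q(\tau)\le4q\,\big(8e\log(2\widetilde T/\tau)\big)^{2q-2}.$$

### 5.3 Upper Bounds

Put $\ell=\lceil\log_2K\rceil$. In phase $r=0,\dots,\ell-1$, Sequential Halving pulls each of its $K_r$ active arms $\lfloor T/(K_r\ell)\rfloor$ times. It then keeps the $\lceil K_r/2\rceil$ arms with the smallest estimates. Let $\tau_r$ be the cumulative pull count of an active arm. We estimate $\overline y_{i,\widetilde T}$ by $x(\widetilde T)^\top\widehat\theta$, where $\widehat\theta$ is obtained by applying Theorem 5.1 to the $\tau_r$ observations of arm $i$.

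**Theorem 5.4.** *Let $T\ge K\ell$, $q=m_s+s$ and $\gamma=\max_r\gamma_q(\tau_r)$. For every TP feature family, this algorithm runs in time $\mathrm{poly}(T,d)\log(2/\delta)$ and satisfies*

$$P(\widehat i\ne i^*)\le K\ell\,(5d)^q\exp\left(-\frac{T}{2^9\sigma^2\gamma H_2\ell}\right)+K\ell\delta.$$

*For model (1) with $2qK\ell\le T\le\widetilde T$, we have $\gamma\le4q\big(8e\log(4K\ell\widetilde T/T)\big)^{2q-2}$.*

The last term can be made exponentially small in polynomial time. Unlike Theorem 5.6 of Takemori et al. (2024), the bound is uniform over all sets of exponents and allows each arm its own support. The algorithm also has no regularizer to tune. Our bound on $\gamma$ grows quickly with $s$, so theirs can be smaller for well-separated exponents.

## 6 LOWER BOUNDS

### 6.1 The Number of Columns

Theorem 5.1 cannot hold with $m_s=s$ unless subset sum is tractable. The argument is the one used for Reed–Solomon decoding by Guruswami and Vardy (2005).

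Take integers $0<a_1<\dots<a_d$, the TP design with columns $(1,a_j,\dots,a_j^s)^\top$, and $y=(0,\dots,0,1,b)^\top$. For $|S|=s$, the hyperplane $V(S)$ is orthogonal to the coefficient vector of $\prod_{j\in S}(z-a_j)$. Hence $E(S)=0$ exactly when $\sum_{j\in S}a_j=b$.

### 6.2 The Order of Positivity

**Theorem 6.1.** *Given a rational matrix $A$, a rational vector $y\neq0$ and $r\ge1$, one can construct a $\mathrm{TP}_r$ matrix $X$, a vector $y'$ and a linear map $\theta\mapsto\theta'$, in time polynomial in $r$ and the input size, such that:*

*(i) if $y$ is a combination of $r$ columns of $A$, then $y'$ is a combination of $2r$ columns of $X$;*

*(ii) for every $\theta$, we have $\|\theta'\|_0\le\|\theta\|_0$ and $\|A\theta'-y\|/\|y\|\le2\|X\theta-y'\|/\|y'\|$.*

With $s=2r$, the $\mathrm{TP}_{s/2}$ designs therefore contain every instance that has an exact sparse solution, up to factors of two. These include the instances that Foster et al. (2015) showed to be hard to approximate. In contrast, Theorem 4.3 needs positivity only up to order $O(s\log^2d\,\log(1/\epsilon))$.

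## 7 CONCLUSION

Total positivity makes best subset selection tractable with a moderate number of extra columns, however ill-conditioned the design is. For least squares, nothing is lost in the quality of the fit. This removes the compatibility constant from model-based best arm identification.

The results assume exact arithmetic, the constants in Section 5 are large, and no experiments were run. It remains open whether Theorem 5.1 holds with a nearly linear number of columns, and whether it extends to every convex objective.

# Appendix

## A PROOFS

### A.1 SPLITTING INEQUALITIES

**Lemma A.1** (Exchange)**.** *Let $a<t<b$ be columns outside a set $N$. Put $p=|N|+2$ and let $X$ be $\mathrm{TP}_p$. Every $u\in V(N\cup\{a,b\})$ is a conformal sum of a vector in $V(N\cup\{a,t\})$ and a vector in $V(N\cup\{t,b\})$.*

*Proof.* If $p\ge n$, all three spaces equal $\mathbb R^n$. So assume $p<n$.

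Consider the vectors in $V(N\cup\{a,b\})$ whose nonzero coordinates have the same signs as those of $u$. They form a pointed polyhedral cone in a space of dimension $p$. Hence $u$ is a conformal sum of vectors on extreme rays, and each of these has at least $p-1$ zero coordinates. It therefore suffices to treat a vector $u$ that vanishes on a set $Z$ of $p-1$ rows.

Let $J=N\cup\{a,t,b\}$. For $j\in\{a,t,b\}$, let $z_j(i)$ be the determinant formed from the columns $J\setminus\{j\}$ and the rows $Z$ followed by row $i$. It vanishes for $i\in Z$. For other $i$ its sign is $(-1)^{|\{i'\in Z:\,i'>i\}|}$. Thus $z_a,z_t,z_b$ have the same sign pattern, and $u$ is a multiple of $z_t$.

Expanding along the last row gives $z_j=Xc_j$, with $c_j$ supported on $J\setminus\{j\}$. Its entry at the $l$-th element of that set is nonzero and has sign $(-1)^{p+l}$.

The three vectors $c_j$ lie in the two-dimensional kernel of $X[Z,J]$, and $c_a,c_b$ are independent. So $c_t=\alpha c_b+\beta c_a$ for some $\alpha,\beta$. Column $a$ has the same position in $J\setminus\{t\}$ and $J\setminus\{b\}$, which gives $\alpha>0$. Column $b$ has the same position in $J\setminus\{t\}$ and $J\setminus\{a\}$, which gives $\beta>0$. Hence $z_t=\alpha z_b+\beta z_a$ is the required conformal sum. □

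*Proof of Lemma 4.1.* We use induction on $\max S-\min S$. If $S$ is a run of $\Omega$, there is nothing to prove. Otherwise choose $t\in\Omega\setminus S$ between $a=\min S$ and $b=\max S$, and apply Lemma A.1 with $N=(R\cup S)\setminus\{a,b\}$. The two resulting sets have size $|S|$ and smaller diameter. Decomposing the terms of a conformal sum conformally gives a conformal sum, which completes the induction. □

*Proof of Proposition 4.2.* Assume $S\neq\emptyset$. Suppose that every $u\in V(R\cup S)$ is a conformal sum of vectors $u_r\in V(R\cup A_r)$, for $r=1,\dots,k$. In each coordinate, the terms are nonnegative multiples of $u$ with weights summing to one. Convexity therefore gives, for $v\in V(R)$,

$$\sum_rF(v+u_r)\le(k-1)F(v)+F(v+u).$$

Taking infima over $v$ and $v+u$ yields

$$f(S\mid R)\le\sum_rf(A_r\mid R). \tag{4}$$

For (i), let $\Omega$ be the union of the blocks that meet $S$. A run of $\Omega$ of size at most $s$ lies in at most two successive blocks of $\Omega$. Grouping the terms of Lemma 4.1 gives (4) with at most $s$ such unions.

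For (ii), let $\Omega=S\cup B$. A run of size $|S|\le|B|$ cannot meet both $S_-$ and $S_+$. This gives (4) with the two sets $B\cup S_-$ and $B\cup S_+$. □

### A.2 GENERAL CONVEX OBJECTIVE

*Proof of Theorem 4.3.* For later use, we assume only that both parts of Proposition 4.2 hold up to a factor $\kappa=2^{1/h}$. Truncated gains have the form $\tilde f(A\mid R')=\min\{f(A\mid R'),c\}$, where $c\ge0$ does not depend on $A$. So they also satisfy (2) up to the factor $\kappa$.

*Sizes.* Since $\emptyset$ is always a candidate, every set returned by Select satisfies $\lambda|A|\le(h+1)\tilde f(A\mid R')$.

Any set formed during the recursion consists of $R$, at most $h$ separators, and some returned sets. The successive truncated gains of these returned sets sum to at most $\Gamma$. Their total size is therefore at most $(h+1)\Gamma/\lambda=w/2$.

Also $|R|<w\log(1/\epsilon)$ and $2hs+s\le w/2$. So every set that occurs has size at most $m$, even after $s$ further columns are added. In particular, Proposition 4.2 applies wherever it is used below.

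*Invariant.* Every call satisfies $|J|<2^j$. Let $S\subseteq J$ have size at most $s$, and suppose that some power of two lies in $[|S|,b]$. We claim that the returned set $A$ satisfies

$$\kappa^{-j}\tilde f(S\mid R')\le(j+1)\tilde f(A\mid R')-\lambda|A|+2\lambda j|S|. \tag{5}$$

This is clear if $S=\emptyset$, which covers $j=0$. Otherwise consider the candidate $A'=B\cup A_-\cup A_+$ for the least power of two $b'\ge|S|$. Then $|S|\le|B|\le2|S|$.

Let $g_B,g_-,g_+$ be the successive truncated gains of $B,A_-,A_+$. By (2) and monotonicity,

$$\kappa^{-1}\tilde f(S\mid R')\le2g_B+g_-+\tilde f(S_-\mid R'\cup B)+\tilde f(S_+\mid R'\cup B\cup A_-).$$

Multiply by $\kappa^{1-j}\le1$ and apply the induction hypothesis to both recursive calls. This gives

$$\kappa^{-j}\tilde f(S\mid R')\le2g_B+g_-+j(g_-+g_+)-\lambda(|A_-|+|A_+|)+2\lambda(j-1)|S|.$$

The right side is at most $(j+1)\tilde f(A'\mid R')-\lambda|A'|+2\lambda j|S|$. The returned set scores at least as well as $A'$, so (5) follows.

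*Progress.* Let $f^*=\max_{|S|\le s}f(S\mid R)$. Then $E(R)-E_s\le f^*\le2sg_0$, so stopping when $g_0=0$ is correct. We claim that the ratio in step 3 is at least $f^*/w$.

If $g_0\ge f^*$, then $A_0$ achieves this. Otherwise some trial value satisfies $f^*/2<\Gamma\le f^*$. For that value, (5) gives

$$(h+1)f(A_\Gamma\mid R)\ge\Gamma/2+\lambda|A_\Gamma|-\Gamma/4=\lambda(|A_\Gamma|+2hs).$$

Since $\lambda/(h+1)\ge f^*/w$, the claim follows.

A charge $c$ therefore multiplies the positive part of $E(R)-E_s$ by at most $e^{-c/w}$. This proves the error bound.

*Running time.* The values $b'$ along a branch form a nonincreasing sequence of powers of two. With $l=\lfloor\log_22s\rfloor$, there are at most $2^i\binom{i+l}{i}\le2s\,4^i$ calls at depth $i$. So each $\Gamma$ requires $O(sd^2)$ evaluations. There are $O(h)$ values of $\Gamma$ and $O(h\log(e/\epsilon))$ iterations. □

**Lemma A.2.** *Let $X$ be fixed, let $\xi$ have independent $\sigma$-subgaussian entries, and put $Z_q=\max_{|R|\le q}\|P_R\xi\|$. Then $P(Z_q\ge z)\le(5d)^qe^{-z^2/(8\sigma^2)}$ for $z\ge0$.*

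*Proof.* It suffices to consider at most $d^q$ subspaces. The unit sphere of each has a $1/2$-net of size at most $5^q$. The norm of the projection is at most twice the largest inner product of $\xi$ with a net point. A union bound finishes the proof. □

*Proof of Corollary 4.4.* The Cholesky factor $G$ of $\Sigma=G^\top G$ is totally nonnegative (Cryer, 1973). It is therefore a limit of TP matrices (Whitney, 1952).

A conformal sum satisfies $\sum_r\|u_r\|^2\le\|u\|^2$. Apply the decompositions from the proof of Proposition 4.2 to the approximating matrices. Since $G$ is invertible, the coefficient vectors stay bounded, and we may pass to a convergent subsequence. Thus every $\beta$ supported on $R\cup S$ is a sum of vectors $\beta_r$, supported on $R\cup A_r$, with $\sum_r\|G\beta_r\|^2\le\|G\beta\|^2$.

The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). By a union bound, with probability at least $1-\delta/2$, the ratio $\|X\beta\|^2/(n\|G\beta\|^2)$ lies within $1/(4h)$ of $1$ for all nonzero $(m+s)$-sparse $\beta$. On this event, $\sum_r\|X\beta_r\|^2\le\kappa\|X\beta\|^2$ for all the sets used by the algorithm.

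Take $v=P_Ry$ and $X\beta=P_{R\cup S}y-v$. Then

$$\sum_r\big[F(v)-F(v+X\beta_r/\kappa)\big]\ge\|X\beta\|^2/\kappa=f(S\mid R)/\kappa.$$

So (4) holds up to the factor $\kappa$, and the proof of Theorem 4.3 applies. It gives

$$\|y-X\widehat\theta\|^2\le(1-\epsilon)\|\xi\|^2+\epsilon\|y\|^2.$$

Write $Z=Z_{m+s}$ and $a=\|X(\widehat\theta-\theta)\|$. Expanding and using $\|X\theta\|^2\le2n$ gives $a^2\le2Za+\epsilon(4n+Z^2)$. Hence $a^2\le5Z^2+8\sigma^2$. Lemma A.2 and the norm comparison above complete the proof. □

### A.3 THE LOCATING TEST

The test moves columns one at a time across a zone and watches the sign of a determinant. The next lemma says that this sign changes rarely if the zone misses the support.

**Lemma A.3.** *Let $M\in\mathbb R^{k\times d}$, with $k\le d$, have positive $k\times k$ minors. Let $J\subseteq[d]$ be an interval. Let $R_0,\dots,R_L$ be sets of size $k-1$ with $R_t=(R_{t-1}\setminus\{a_t\})\cup\{b_t\}$. Assume that the $a_t$ and $b_t$ are distinct elements of $J$, and that every $a_t$ is smaller than every $b_{t'}$. If $z$ is a combination of $s$ columns outside $J$, then the sequence $\det[M_{R_t},z]$ has no subsequence of $s+1$ nonzero terms with alternating signs.*

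*Proof.* We use induction on $s$. The case $s=0$ is clear, as is the case $L=0$. For $j\notin R$, the determinant $\det[M_R,M_j]$ is nonzero and has sign $(-1)^{|\{r\in R:\,r>j\}|}$.

Let $j$ be one of the $s$ columns. If $j\in R_0$, then it lies in every $R_t$ and can be dropped from $z$. Otherwise put

$$\psi_t(z)=\det[M_{R_t},z]\,/\det[M_{R_t},M_j].$$

The denominators have a common sign because $j\notin J$.

Let $R'_t=(R_{t-1}\cap R_t)\cup\{j\}$. The linear functional $\psi_t-\psi_{t-1}$ vanishes on the $k-1$ independent columns indexed by $R_t'$. Hence

$$\psi_t(\cdot)-\psi_{t-1}(\cdot)=c_t\det[M_{R'_t},\cdot\,].$$

Evaluate this at $M_{a_t}$, where $\psi_{t-1}$ vanishes. The sets $R_t$ and $R'_t$ differ only in containing $b_t$ or $j$. We always have $b_t>a_t$, and $j$ lies on a fixed side of $J$. So the $c_t$ are nonzero and have a common sign.

We have $R'_{t+1}=(R'_t\setminus\{a_{t+1}\})\cup\{b_t\}$, so the new sets satisfy the hypotheses. They all contain $j$, which can now be dropped from $z$. An alternating subsequence of length $s+1$ in $\psi_t(z)$ would give one of length $s$ in its successive differences. This contradicts the induction hypothesis. □

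*Proof of Proposition 5.2.* Number the marked bins $1,\dots,N$, where $2\le N\le8s$. Let zone $c$ join marked bin $c$ to marked bin $c+1$, cyclically. Put

$$k=|D|+NL+1,\qquad p=|U|+1,\qquad\beta=1/(128s).$$

Then $k\le|U|=O(s^3)$. Since $\tilde y\notin V(U)$ and $X$ is TP, the space $\mathcal H=V(U)+\mathbb R\tilde y$ has dimension $p$.

*Step 1: sampling rows.* Let $o_i$ be the rows of a matrix $O$ whose columns form an orthonormal basis of $\mathcal H$. Put $\pi_i=\|o_i\|^2/p$. Draw $n'=4p^2/\beta$ independent indices from $\pi$, sort them as $i_1\le\dots\le i_{n'}$, and define $(Wu)_l=u_{i_l}/\sqrt{n'\pi_{i_l}}$. Then

$$\mathbb E\|O^\top W^\top WO-I\|_F^2\le p^2/n',\qquad\mathbb E\|Wu\|^2\le\|u\|^2\quad(u\in\mathbb R^n).$$

By Markov's inequality, with probability at least $1-2\beta$,

$$\|Wu\|\ge\|u\|/2\quad(u\in\mathcal H),\qquad\|W(\tilde y-v)\|\le\beta^{-1/2}\|\tilde y-v\|. \tag{6}$$

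We condition on such a $W$. It contains at least $p\ge k$ distinct sampled rows.

*Step 2: reducing to $k$ rows.* Let $\Pi\in\mathbb R^{k\times n'}$ have entries $(l/n')^{i-1}$, each perturbed independently and uniformly in $[-\eta,\eta]$, where $\eta=(2n')^{-k}$. Note that $\|\Pi\|\le2n'$.

Each unperturbed $k\times k$ submatrix is a Vandermonde matrix with positive determinant. By Lagrange's formula, its inverse has absolute row sums at most $(2n')^{k-1}$. The perturbation has absolute row sums at most $k\eta$, and $k\eta(2n')^{k-1}\le1/2$. Hence all maximal minors of $\Pi$ are positive. By Cauchy–Binet, so are those of $M=\Pi WX$.

Fix a $k$-dimensional subspace of $\mathbb R^{n'}$, with orthonormal basis matrix $Q$. We claim that

$$P\big(\sigma_{\min}(\Pi Q)\le\zeta\big)\le n'^2\zeta/\eta. \tag{7}$$

On this event, some row of $\Pi Q$ is within $\sqrt k\zeta$ of the span of the others. For a given row, condition on the others and choose a unit vector $a$ orthogonal to them. The unit vector $Qa$ has a coordinate of size at least $n'^{-1/2}$. So the inner product of the given row with $a$ has density at most $\sqrt{n'}/(2\eta)$. A union bound over the $k$ rows proves (7).

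*Step 3: finding many sign changes.* For $t\in\{0,\dots,L\}^N$, let $R(t)$ consist of $D$ and the first $L+t_{c-1}-t_c$ columns of each marked bin $c$, where $t_0=t_N$. Then $R(t)\subseteq U$ and $|R(t)|=k-1$. Put

$$\chi(t)=(-1)^{t_N}\operatorname{sign}\det[M_{R(t)},\Pi W\tilde y].$$

By (7), these signs are almost surely nonzero. Since $R(t+\mathbf 1)=R(t)$, we have $\chi(t+\mathbf 1)=-\chi(t)$.

Draw $t$ uniformly from $\{0,\dots,L-1\}^N$. For each $c$, consider the line of $L+1$ points in direction $e_c$ through $t+e_1+\dots+e_{c-1}$.

The path from $t$ to $t+\mathbf 1$ that raises the coordinates in order contains a sign change. So for some fixed $c$, its $c$-th step changes sign with probability at least $1/N$. Given the other coordinates, that step is uniform among the $L$ steps of its line. The line therefore has at least $L/N\ge2s$ sign changes in expectation. It never has more than $L$, so it has at least $s$ with probability at least $s/L=1/(16s)$.

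The test draws $\lceil16s\log(1/\beta)\rceil$ independent points $t$ and examines all their lines. It outputs the zone $c$ given by the direction of a line with the most sign changes. With probability at least $1-\beta$, that line has at least $s$ changes.

*Step 4: replacing $\tilde y$ by $v$.* The test computes $N'=s^{O(1)}$ determinants, at points independent of $\Pi$. Put $\zeta=\beta\eta/(n'^2N')$, and apply (7) to each space $W(V(R(t))+\mathbb R\tilde y)$. Together with (6), this shows that with probability at least $1-\beta$, every examined point satisfies

$$\operatorname{dist}\big(\Pi W\tilde y,\ \Pi WV(R(t))\big)\ge\tfrac{\zeta}{2}\operatorname{dist}(\tilde y,V(U)).$$

On the other hand, $\|\Pi W(\tilde y-v)\|\le2n'\beta^{-1/2}\|\tilde y-v\|$. We have $\zeta\ge(2s)^{-O(s^3)}$. So for large enough $C_1$, condition (3) places $\Pi W\tilde y$ and $\Pi Wv$ strictly on the same side of every examined hyperplane. All examined signs are then unchanged when $\tilde y$ is replaced by $v$.

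*Step 5: zones that miss $S$.* The vector $\Pi Wv$ is a combination of the columns of $M$ indexed by $S$. Those indexed by $D$ do not affect the determinants and can be dropped.

Suppose that zone $c<N$ misses $S$. Raising $t_c$ removes a column from marked bin $c$ and adds one in marked bin $c+1$. Apply Lemma A.3 with $J$ the smallest interval containing the zone. Every examined line in direction $c$ then has at most $s-1$ sign changes.

For zone $N$, take all columns up to the end of the first bin, move them to the back, and multiply them by $(-1)^{k-1}$. Maximal minors remain positive. Each moved column of $R(t)$ multiplies $\det[M_{R(t)},\cdot\,]$ by $(-1)^{k-1}(-1)^{k-2}=-1$. Along direction $N$, the number of such columns is $t_N$ plus a constant. So $\chi$ agrees, up to a fixed sign, with the sign of the determinant in the new order. Lemma A.3 gives the same bound of $s-1$ changes.

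Thus a line with at least $s$ changes identifies a zone that meets $S$. The total failure probability is at most $4\beta=1/(32s)$. □

### A.4 LEAST SQUARES AND THE SPARSE LOSS MODEL

*Proof of Theorem 5.1.* We first bound the resources used by Algorithm 2.

Each round ends the phase, lengthens the list, or replaces a listed zone by one of its halves. A zone can be halved at most $h$ times. So there are $O(s^2h)$ rounds in total, and each takes polynomial time.

Each phase commits at most $8L$ columns, and at most $6s+2\le8s$ bins are marked. Hence $|U|=O(s^3)$. A pair step adds at most $2s$ columns. So every possible output has size at most some $m_s=O(s^5\log2s)$.

Now fix an optimal support $S$. Put $v=P_Sy$ and $e(R)=E(R)-E(S)$. Call a set *successful* if $e(R)\le0$.

Consider a round in which the set recorded in step 2 is unsuccessful. Then $e(U)\ge e(R)>0$. By Proposition 4.2(i), each pair step multiplies $e$ by at most $1-1/s$. With $\epsilon=(2s)^{-C_2s^3}\le1/2$, we obtain

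$$e(R)\le\epsilon\,e(U),\qquad\operatorname{dist}(\tilde y,V(U))^2=e(U)-e(R)\ge e(U)/2>0.$$

The extra pair step gains at least $f(S\mid R)/s$. It gains less than $e(R)$, because the resulting set is unsuccessful. Hence $f(S\mid R)<s\,e(R)$. By Pythagoras,

$$\|P_{R\cup S}y-\tilde y\|^2=f(S\mid R),\qquad\|P_{R\cup S}y-v\|^2=E(S)-E(R\cup S)\le f(S\mid R).$$

Combining these bounds gives

$$\|\tilde y-v\|^2\le4f(S\mid R)\le8s\epsilon\operatorname{dist}(\tilde y,V(U))^2.$$

So (3) holds if $C_2=2C_1+3$.

Given the history, each run of the test in such a round misses $S$ with probability at most $1/(32s)$. The most frequent zone receives at least a fraction $1/(8s)$ of the votes. By a Chernoff bound and a union bound over the rounds, the following holds with probability at least $1/2$ when $C_3$ is large enough: in every such round, the chosen zone meets $S$.

Suppose that this event occurs and that the algorithm neither returns $[d]$ nor records a successful set. Then all listed zones meet $S$. They overlap only in end bins, so each column lies in at most two of them. The list therefore never exceeds $2s$ members, and the algorithm does not stop early.

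Each phase then commits a new element of $S$. After at most $s$ phases, the recorded set $D$ contains $S$ and is successful. This is a contradiction.

One run thus succeeds with probability at least $1/2$. Take the best of $\lceil\log_2(2/\delta)\rceil$ independent runs, and let $\widehat\theta$ be the least squares fit on its columns. □

*Proof of Proposition 5.3.* Let $\phi$ be a combination of $q$ distinct powers $t^{\alpha}$ with $\alpha\le0$, adding zero terms if necessary. For nodes $t_1<\dots<t_q<\widetilde T$, Cramer's rule gives $\phi(\widetilde T)=\sum_rL_r\phi(t_r)$ with

$$|L_r|=\Delta(Z',S)/\Delta(Z,S).$$

Here $\Delta$ denotes a minor of the TP kernel $t^\alpha$, and $S$ is the set of powers. The set $Z$ consists of the nodes, and $Z'$ is $Z$ with $t_r$ replaced by $\widetilde T$.

If $S'$ is obtained from $S$ by raising one power, Sylvester's identity gives

$$\Delta(Z,S)\Delta(Z',S')-\Delta(Z,S')\Delta(Z',S)=\Delta(Z\cap Z',S\cap S')\,\Delta(Z\cup Z',S\cup S')>0.$$

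So raising a power increases $|L_r|$. Raise the powers one at a time to $\eta,2\eta,\dots,q\eta$, and let $\eta\downarrow0$. Lagrange interpolation in the variable $t^\eta$ yields

$$|L_r|\le\prod_{l\ne r}\frac{\log(\widetilde T/t_l)}{|\log(t_r/t_l)|}.$$

This bound also holds, trivially, when $t_q=\widetilde T$.

Put $b=\lfloor\tau/(2q)\rfloor\ge\tau/(4q)$ and $\Lambda=\log(2\widetilde T/\tau)$. Split the last $qb$ integers of $[\tau]$ into $b$ progressions of length $q$ and step $b$. Within each progression, $\log(\widetilde T/t_l)\le\Lambda$ and $|\log(t_r/t_l)|\ge|r-l|/(4q)$. Hence

$$\sum_r|L_r|\le\frac{(8q\Lambda)^{q-1}}{(q-1)!}\le(8e\Lambda)^{q-1}.$$

It follows that $\phi(\widetilde T)^2\le(8e\Lambda)^{2q-2}\sum_r\phi(t_r)^2$. Averaging over the $b$ progressions proves the claim. □

*Proof of Theorem 5.4.* Draw all noise variables and random seeds in advance, so that an estimate is defined for every arm in every phase. Except with probability $K\ell\delta$, all the fits satisfy Theorem 5.1.

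For such a fit, $\|y-X_\tau\widehat\theta\|\le\|y-X_\tau\theta(i)\|$, and $\widehat\theta-\theta(i)$ is $q$-sparse. Expanding the squares gives $\|X_\tau(\widehat\theta-\theta(i))\|\le2Z_q$. The extrapolation error is therefore at most $2Z_q\sqrt{\gamma/\tau}$.

Suppose that $i^*$ is eliminated in phase $r$. Then some survivor has rank at least $j=\lceil K_r/2\rceil+1$, so some estimate has error at least $\Delta_j/2$. We have $\Delta_j^2\ge K_r/(2H_2)$ and $\tau_r\ge T/(2K_r\ell)$. For that arm and phase,

$$Z_q^2\ge\frac{\tau_r\Delta_j^2}{16\gamma}\ge\frac{T}{64\gamma H_2\ell}.$$

Lemma A.2 and a union bound over arms and phases give the stated probability. The last assertion follows from Proposition 5.3, since $\max\{2q,T/(2K\ell)\}\le\tau_r\le T$. □

### A.5 LOWER BOUNDS

*Proof of Theorem 6.1.* Let $A$ be $n\times d$. Take integer TP Vandermonde matrices $P\in\mathbb R^{(n+r)\times r}$ and $Q\in\mathbb R^{r\times(r+d)}$. By Cauchy–Binet, every minor of $PQ$ of order at most $r$ is a positive integer.

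Gram–Schmidt orthogonalization and rational rescaling give a matrix $W\in\mathbb Q^{(n+r)\times n}$ whose columns have norms in $[1,2]$. They are orthogonal to each other and to the columns of $P$. Put

$$X=PQ+\eta W[\,0\ \ A\,],\qquad y'=Wy.$$

A positive rational $\eta$ of polynomial bit length changes each minor by less than $1$, so $X$ is $\mathrm{TP}_r$.

For $\theta=(\theta_1,\theta_2)\in\mathbb R^r\times\mathbb R^d$, define $\theta'=\eta\theta_2$. Orthogonality gives

$$\|X\theta-y'\|^2=\|PQ\theta\|^2+\|W(A\theta'-y)\|^2.$$

This proves (ii), because $\|u\|\le\|Wu\|\le2\|u\|$ for all $u$. For (i), take an $r$-sparse solution of $A\theta'=y$. The first $r$ columns of $Q$ are independent, so we can choose $\theta_1$ with $Q\theta=0$. Then $\theta$ is $2r$-sparse and $X\theta=y'$. □
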